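\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{scheme}{Sampling Scheme}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\bm{E}}
\newcommand{\Prob}{\bm{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\re}{\operatorname{Re}}

\title{What Late Generations Reveal About the Ancestor Distribution of a Branching Process in Random Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $J$ independent copies of a branching process in random environments, each started from a random number of ancestors and observed only from generation $\tau$ onward. Both the ancestor distribution and the law of the environment are unknown. We determine which features of the ancestor distribution can be estimated consistently when $J\approx e^{\alpha\tau}$. There are explicit thresholds $0=\alpha_1<\alpha_2\le\alpha_3\le\cdots\le\alpha_\infty$ with the following property. For $\alpha_d<\alpha<\alpha_{d+1}$, the first $d$ ancestral moments can be estimated, and every estimable functional is a function of them. For $\alpha>\alpha_\infty$, the whole distribution can be estimated. Here $\alpha_d$ is the decay rate of the harmonic moment of order $2(d-1)$ of the population size, and $\alpha_\infty$ is the decay rate of the probability that a replicate has not grown at all. The estimators use two consecutive generations, while the impossibility results hold even if all later generations are observed. When the offspring distribution is a known function of its mean, as in the polymerase chain reaction, all the thresholds fall to zero.
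\end{abstract}

\section{Introduction}

A growing population often becomes measurable only long after it was founded. In a polymerase chain reaction (PCR) the first cycles are hidden by background noise, and in an epidemic the first cases go unrecorded. Ancestral inference asks what later counts say about the distribution of the number of founders. \citet{HV11} studied this question for replicated branching processes with random effects. \citet{VL19} and \citet{JV25} studied it for replicated branching processes in random environments (BPRE).

The existing theory for BPRE concerns mainly the ancestral mean. \citet{JV25} also estimate the ancestral variance, using superexponentially many replicates and a specified family of offspring distributions. They need the family because the ancestral variance is confounded with the variance of reproduction, which is in turn masked by the environment. This leaves a basic question open: \emph{if the reproduction mechanism is unknown, what can be learned about the ancestor distribution, and from how many replicates?} In this paper, we answer it for every functional of that distribution.

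\vspace{0.1in}
\noindent{\bf Probability model:} Let $\mathfrak B$ be the set of probability distributions on $\mathbb N=\{1,2,\dots\}$, with the weak topology. A model is a pair $(\mu,Q)$, where $\mu\in\mathfrak B$ is the ancestor distribution and the environment law $Q$ is a probability measure on $\mathfrak B$. Let $Z_0\sim\mu$, and independently let $p_0,p_1,\dots$ be i.i.d.\ with law $Q$. Set
\[
Z_{n+1}=\sum_{i=1}^{Z_n}\xi_{n,i},
\]
where, given $Z_0$ and the environment, the $\xi_{n,i}$ are independent and $\xi_{n,i}\sim p_n$. The replicates $(Z_{n,j})_{n\ge0}$, $1\le j\le J$, are independent copies of this process, each with its own environment.

We write $p$ for a generic offspring distribution, $m$ for its mean, and $\xi$ for a generic offspring number. Put
\[
m_A=\E Z_0,\quad \sigma_A^2=\bm{Var}(Z_0),\quad \gamma^{2*}=\E(\xi-m)^2,\quad
\lambda(s)=\E m^s,\quad \pi_k=\E[p(1)^k].
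\]
The smallest atom of $\mu$ is denoted by $\iota$. As in \citet{JV25}, every individual has at least one child. The following conditions are in force for all models.
\begin{enumerate}[label=\textbf{(A\arabic*)},ref=\textbf{(A\arabic*)}]
\item $p(1)<1$, or equivalently $m>1$, with probability one.\label{A1}
\item $m$ is not almost surely constant.\label{A2}
\end{enumerate}

\begin{scheme}\label{scheme}
The data are $\{Z_{n,j}: n\ge\tau,\ 1\le j\le J\}$, where $\tau\to\infty$ and $J=J_\tau$.
\end{scheme}

Our lower bounds allow all of these data, and our estimators use only generations $\tau$ and $\tau+1$. The results therefore apply to any observation window that starts at $\tau$ and contains at least two generations.

\subsection{Earlier work}

For the replicate average that estimates $m_A$, \citet{JV25} prove a central limit theorem when the number of generations is $o(\log J)$. \citet{JV26} find the Gumbel, stable and Gaussian regimes of the same average when the marginal offspring mean is known. Those phase transitions describe one statistic and come from unusually large replicates. The transitions found here apply to all statistics and come from unusually small replicates.

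The closest impossibility result that we know is due to \citet{L82}. It says, roughly, that one Galton--Watson trajectory determines only the mean, variance and lattice of the offspring distribution. \citet{BHK25} study the corresponding question for controlled branching processes, and \citet{CJK18} study the recovery of the initial copy number from a PCR trajectory. The asymptotics of harmonic moments, which enter our thresholds, are due to \citet{NV03} for Galton--Watson processes and to \citet{GLM17} for BPRE.

\subsection{Our contributions}

Theorem \ref{thm-main} shows that the ancestral moments become estimable one at a time as the replication rate increases, and that nothing else can be estimated until a final threshold is passed. It rests on two results. Theorem \ref{thm-upper} gives an explicit estimator of the first $d$ moments which, for $d\ge2$, is consistent as soon as
\begin{equation}\label{criterion}
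J\,\E\big[Z_\tau^{-2(d-1)}\big]\longrightarrow\infty .
\end{equation}
Theorem \ref{thm-lower} shows that \eqref{criterion} is necessary for environment laws arbitrarily close to any given one.

The lower bound is the main new construction. We change the ancestor distribution by an operator $\Psi$ and replace the transition kernel $P$ by $\Psi^{-1}P\Psi$. The changes then cancel in all the unobserved generations. We show that $\Psi$ can move the ancestor distribution in any direction that preserves its first moments, that it can be made almost invisible in large populations, and that the conjugated kernel can be kept a BPRE kernel.

Section \ref{sec-main} states the main results, and Section \ref{sec-family} treats known offspring families. Section \ref{sec-bounds} contains moment bounds and a uniqueness lemma. The theorems are proved in Section \ref{sec-proofs}, with two technical lemmas proved in Appendix \ref{app}. Section \ref{sec-dis} discusses the scope of the results.

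\section{Main Results}\label{sec-main}

For a signed measure $\nu$ on $\mathbb N$ and a signed measure $\beta$ on $\mathfrak B$, let
\[
\|\nu\|_q=\sum_k k^q|\nu(k)|,\qquad \|\beta\|_q=\int\|p\|_q\,|\beta|(dp).
\]
Thus $\|Q\|_q=\E\xi^q$. Let $\mathcal A_\iota$ be the set of ancestor distributions with smallest atom $\iota$ and all moments finite. Let $\mathcal U(Q,q,\epsilon)$ be the set of environment laws $Q'$ that satisfy \ref{A1}, \ref{A2} and $\|Q'-Q\|_q<\epsilon$. Write $M_r=\E Z_0^r$.

\subsection{Estimable functionals}

Let $T$ be any map from $\mathcal A_\iota$ to a metric space, and let $\alpha>0$. We call $T$ \emph{estimable at rate $\alpha$ near $Q$} if the following holds for $J_\tau=\lceil e^{\alpha\tau}\rceil$. There are $q\ge1$, $\epsilon>0$ and statistics $\hat T_\tau$ such that $\hat T_\tau\xrightarrow{p}T(\mu)$ under every model $(\mu,Q')\in\mathcal A_\iota\times\mathcal U(Q,q,\epsilon)$. The convergence need not be uniform, and the neighborhood may be as small as one likes. Define
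\begin{equation}\label{alpha}
\alpha_d=-\log\max\big\{\E m^{-2(d-1)},\ \pi_\iota\big\}\quad(d\ge1),\qquad \alpha_\infty=-\log\pi_\iota\in(0,\infty].
\end{equation}

\begin{theorem}\label{thm-main}
Let $Q$ satisfy \ref{A1}, \ref{A2} and $\E\xi^q<\infty$ for all $q$. Fix $\iota\ge1$, $d\ge1$ and $\alpha>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha>\alpha_d$, then $(M_1,\dots,M_d)$ is estimable at rate $\alpha$ near $Q$.
\item If $\alpha<\alpha_{d+1}$, then every functional that is estimable at rate $\alpha$ near $Q$ is a function of $(M_1,\dots,M_d)$.
\item If $\alpha>\alpha_\infty$, then $\mu$ itself is estimable at rate $\alpha$ near $Q$, in total variation.
\end{enumerate}
\end{theorem}

\begin{remark}
Below $\alpha_2$, only functions of the ancestral mean can be estimated. The ancestral variance has threshold exactly $\alpha_2$, and $M_d$ has threshold exactly $\alpha_d$. Each probability $\mu(k)$, $k\ge\iota$, has threshold exactly $\alpha_\infty$, since no finite set of moments determines it. If $\pi_\iota>0$, then $\alpha_d$ increases strictly until it reaches $\alpha_\infty$ after finitely many steps. If $\pi_\iota=0$, there are infinitely many distinct thresholds, and no exponential number of replicates determines $\mu$.
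\end{remark}

\subsection{Ancestral moment estimation}\label{sec-est}

Fix $d\ge1$. Expanding a power of a sum shows that
\begin{equation}\label{B}
\E[Z_{n+1}^r\mid Z_n]=\sum_{l=1}^rB_{rl}Z_n^l,\qquad 1\le r\le d,
\end{equation}
where $B$ is lower triangular with distinct diagonal entries $B_{rr}=\lambda(r)$. Let $V(B)$ be the unit lower triangular matrix whose columns are eigenvectors of $B$. The first $d$ moments of $Z_n$ form the vector $B^n(M_1,\dots,M_d)^{\top}$. Diagonalizing $B$ gives
\begin{equation}\label{MVF}
(M_1,\dots,M_d)^{\top}=V(B)\,(F(1),\dots,F(d))^{\top},\qquad\text{where}\quad F(s)=\lim_{n\to\infty}\frac{\E Z_n^s}{\lambda(s)^n}.
\end{equation}
For example, $B_{21}=\gamma^{2*}$, $m_A=F(1)$, and $M_2=F(2)-\gamma^{2*}F(1)/(\lambda(2)-\lambda(1))$.

We estimate the two factors in \eqref{MVF} separately. Let $Y_j=Z_{\tau+1,j}/Z_{\tau,j}$. The $r$th row of $\hat B$ consists of the least squares coefficients in the regression of $Y_j^r$ on $(Z_{\tau,j}^{l-r})_{1\le l\le r}$.

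The empirical version of $F$ is
\[
\tilde F(s)=\Big(\frac1J\sum_{j=1}^JZ_{\tau,j}^s\Big)\Big(\frac1J\sum_{j=1}^JY_j^s\Big)^{-\tau}.
\]
It is accurate for small $s$, and we extrapolate from there. Let $w(s)=1-\tau^{-s/(4d)}$ and $L=\lfloor\sqrt\tau\rfloor$, and define $s_l$ by $w(s_l)=l/\tau$ for $1\le l\le L$. Let $\hat F$ be the polynomial in $w(s)$ of degree less than $L$ that agrees with $\tilde F$ at $s_1,\dots,s_L$. Extrapolation after a conformal change of variable is a classical device; see \citet{DT19} for the stability of polynomial extrapolation under noise. Our estimator is
\[
(\hat M_1,\dots,\hat M_d)^{\top}=V(\hat B)\,(\hat F(1),\dots,\hat F(d))^{\top}.
\]
Estimators are given an arbitrary value whenever their definition does not apply. Let $H_{\tau,d}=\E Z_\tau^{-2(d-1)}$.

\begin{theorem}\label{thm-upper}
Let \ref{A1} and \ref{A2} hold.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\E Z_0^{d+1}+\E\xi^{2d}<\infty$, that $\liminf\tau^{-1}\log J>0$, and that $JH_{\tau,d}\to\infty$. Then
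\[
\max_{r\le d}|\hat M_r-M_r|=O_p\Big((JH_{\tau,d})^{-1/2}+e^{-\tau^{1/5}}\Big).
\]
\item There is an estimator $\hat\mu$, depending only on generations $\tau$ and $\tau+1$, such that $\|\hat\mu-\mu\|_0\xrightarrow{p}0$ whenever $\E Z_0^2+\E\xi^4<\infty$ and $J\pi_\iota^\tau\to\infty$.
\end{enumerate}
\end{theorem}

For $d\ge2$, the condition on $\log J$ in (a) follows from $JH_{\tau,d}\to\infty$. The condition in (b) says that the expected number of replicates that have not grown by generation $\tau$ diverges.

\subsection{Indistinguishable models}

\begin{theorem}\label{thm-lower}
Let $Q$ be as in Theorem \ref{thm-main}. Let $\mu_0,\mu_1\in\mathcal A_\iota$ have the same first $d$ moments, where $d\ge1$, and put $\mu_h=(1-h)\mu_0+h\mu_1$. For every $q\ge1$ and $\epsilon>0$ there are $h_0\in(0,1)$, $C<\infty$, and environment laws $Q_h\in\mathcal U(Q,q,\epsilon)$, $0\le h\le h_0$, with the following properties. The law of $m$ is the same under every $Q_h$. If $\mathbb P_h$ is the law of the data in Sampling Scheme \ref{scheme} under $(\mu_h,Q_h)$, then the Kullback--Leibler divergence satisfies
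\begin{equation}\label{KL}
\KL(\mathbb P_0\,\|\,\mathbb P_h)\le Ch^2J\,\E_0\big[Z_\tau^{-2d}\big]\qquad\text{for all }\tau,J\ge1 .
\end{equation}
Here $\E_0$ is expectation under $(\mu_0,Q_0)$.
\end{theorem}

\begin{remark}[Sharpness]\label{rem-sharp}
A bounded divergence rules out a consistent test. Let $d\ge2$, and apply the theorem to distributions whose moments first differ at order $d$. If an estimator of $M_d$ is consistent at both $(\mu_0,Q_0)$ and $(\mu_{h_0},Q_{h_0})$, then \eqref{criterion} must hold under $(\mu_0,Q_0)$. So the sufficient condition of Theorem \ref{thm-upper}(a) is necessary there, with no subexponential gap. Taking $h$ of order $(JH_{\tau,d})^{-1/2}$ in Le Cam's two-point method \citep[Chapter 2]{T09} shows that the first error term in Theorem \ref{thm-upper}(a) cannot be improved uniformly in $h$.
\end{remark}

\begin{remark}[The offspring variance]\label{rem-gamma}
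\citet[Section 6]{JV25} state that $\gamma^{2*}$ cannot be estimated from BPRE data without further information. This is correct below the rate $\alpha_2$, as we verify after the proof of Theorem \ref{thm-lower}. Above that rate, and in particular with superexponentially many replicates, $\hat B_{21}$ is consistent for $\gamma^{2*}$ when $\E\xi^4<\infty$.
\end{remark}

\section{Known Offspring Families and PCR}\label{sec-family}

The thresholds above are caused by not knowing the reproduction mechanism. Suppose instead that $Q$ is concentrated on a known family $\{p^{(u)}:u\in\mathcal I\}$, where $\mathcal I\subset[1,\infty)$ is a closed interval. Assume that $p^{(u)}$ has mean $u$, depends continuously on $u$, and satisfies $\|p^{(u)}\|_2\le Cu^2$. The law of $m$ remains unknown and unrestricted in form. Both $1+\text{Bernoulli}(u-1)$ and $1+\text{Poisson}(u-1)$ are such families.

\begin{theorem}\label{thm-family}
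For such a family there is an estimator $\hat\mu$, depending only on generations $\tau$ and $\tau+1$, such that $\|\hat\mu-\mu\|_0\xrightarrow{p}0$ whenever \ref{A1} holds, $\E Z_0^2+\E m^2<\infty$, and $\liminf\tau^{-1}\log J>0$.
\end{theorem}

As an illustration, take the first simulation model of \citet{JV25}. It has $\iota=1$ and offspring $1+\text{Bernoulli}(U)$ with $U\sim\text{Beta}(90,10)$. Then $\lambda(-2)\approx0.277$, $\lambda(-4)\approx0.077$ and $\pi_1=0.1$. With $J\approx b^\tau$ replicates, the estimable features are as follows.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & Offspring family unknown & Bernoulli family known\\ \hline
$1<b<1/\lambda(-2)\approx3.61$ & the mean only & all of $\mu$\\ \hline
$1/\lambda(-2)<b<10$ & the mean and variance only & all of $\mu$\\ \hline
$b>10$ & all of $\mu$ & all of $\mu$\\ \hline
\end{tabular}
\end{center}

\section{Moment Bounds and Uniqueness}\label{sec-bounds}

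The process $(Z_n)$ is a Markov chain with kernel $P(k,z)=\int p^{*k}(z)\,Q(dp)$. It never decreases, and $P(k,k)=\pi_k$. Let $e_s(k)=k^s$. The letters $c$ and $C$ denote positive constants that may depend on the model and change from line to line. In this section we assume $\E\xi^{2d}<\infty$ for some $d\ge1$.

\begin{lemma}\label{lem-basic}
\begin{enumerate}[label=(\alph*)]
\item If $\re s\le d+1$, then $|Pe_s(k)-\lambda(s)k^s|\le C|s|k^{\re s-1/2}$. If $\re s\le1$, one can take $C=\|Q\|_2^{1/2}$. This part does not need \ref{A1} or \ref{A2}.
\item For $r>0$ we have $\lambda(-r)e_{-r}\le Pe_{-r}\le\E[\xi^{-r}]\,e_{-r}$, and $\E\xi^{-r}<1$.
\item Let $\sigma\le d+1$, $i\ge1$ and $\rho>\max\{\lambda(\sigma),\pi_i\}$. Then $P^ne_\sigma(k)\le C\rho^nk^\sigma$ for all $n\ge0$ and $k\ge i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\xi_k$ be the average of $k$ offspring numbers in a common environment. Then $Pe_s(k)=k^s\E\bar\xi_k^{\,s}$ and $\E(\bar\xi_k-m)^2=\gamma^{2*}/k$. For $x,y\ge1$,
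\[
|x^s-y^s|\le|s|\,|x-y|\max(x,y)^{(\re s-1)^+},
\]
so (a) follows from the Cauchy--Schwarz inequality. Both bounds in (b) follow from Jensen's inequality.

For (c), part (a) gives an $N\ge i$ such that $Pe_\sigma\le\rho e_\sigma$ on $\{k\ge N\}$. Set $v=e_\sigma$ there. For $k=N-1,\dots,i$ in turn, choose $v(k)\ge k^\sigma$ so large that $(\rho-\pi_k)v(k)\ge\sum_{z>k}P(k,z)v(z)$. Then $Pv\le\rho v$ and $e_\sigma\le v\le Ce_\sigma$ on $\{k\ge i\}$. Iterating proves (c).
\end{proof}

Parts (b) and (c), together with $\Prob(Z_\tau=\iota)=\mu(\iota)\pi_\iota^\tau$, give
\begin{equation}\label{harm}
\tau^{-1}\log H_{\tau,r}\longrightarrow-\alpha_r\qquad(r\ge1).
\end{equation}
This is the logarithmic form of Theorem 2.1 in \citet{GLM17}.

The limit $F$ was studied for real arguments by \citet{HL12} and for imaginary arguments by \citet{BD22}. We need its analyticity and its dependence on the initial state. By \ref{A1}, $\lambda$ is strictly increasing on the real axis and $\lambda(-\infty)=0$. Define $r_i\in(0,\infty]$ by $\lambda(-r_i)=\pi_i$. The open set
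\[
\Omega_i=\big\{s\in\mathbb C:\ \re s<d+1,\ |\lambda(s)|>\max\{\lambda(\re s-\tfrac12),\pi_i\}\big\}
\]
meets the real axis in $(-r_i,d+1)$.

\begin{lemma}\label{lem-eig}
For $k\ge i$, the limit $c_s(k)=\lim_n\lambda(s)^{-n}P^ne_s(k)$ exists and is analytic in $s\in\Omega_i$. It satisfies $Pc_s(k)=\lambda(s)c_s(k)$. For each compact subset of $\Omega_i$ there are $C$ and $\theta<1$ such that, on that subset,
\[
|c_s(k)-\lambda(s)^{-n}P^ne_s(k)|\le C\theta^nk^{\re s}\qquad(n\ge0,\ k\ge i).
\]
\end{lemma}

\begin{proof}
Fix $s_0\in\Omega_i$. Choose $\sigma$ slightly larger than $\re s_0-1/2$, and choose $\rho$ with $\max\{\lambda(\sigma),\pi_i\}<\rho<|\lambda(s_0)|$. For $s$ near $s_0$, Lemma \ref{lem-basic} gives
\[
|P^{n+1}e_s(k)-\lambda(s)P^ne_s(k)|\le CP^ne_\sigma(k)\le C\rho^nk^{\re s}.
\]
Divide by $|\lambda(s)|^{n+1}$ and sum over $n$. This proves the bound and locally uniform convergence, and hence analyticity. The eigenvalue equation follows by dominated convergence.
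\end{proof}

Write $F_\nu(s)=\sum_k\nu(k)c_s(k)$, so that $F=F_\mu$. If $\nu$ is supported on $\{k\ge i\}$ and $\|\nu\|_q<\infty$, then $F_\nu$ is analytic on $\Omega_i\cap\{\re s<q\}$. The next lemma shows that $F$ determines the ancestor distribution once $P$ is known.

\begin{lemma}\label{lem-unique}
If $\|\nu\|_1<\infty$ and $F_\nu(1/l)=0$ for all integers $l\ge2$, then $\nu=0$.
\end{lemma}

\begin{proof}
Suppose not, and let $i$ be the smallest point with $\nu(i)\ne0$. By analyticity, $F_\nu=0$ on $(-r_i,1)$. By Lemma \ref{lem-basic}(b), $c_s(k)\ge k^s$ for $-r_i<s<0$ and $k\ge i$.

First let $\pi_i>0$. Then $\pi_{i+1}<\pi_i$ by \ref{A1}, so $r_i<r_{i+1}$. Hence $\sum_{k>i}\nu(k)c_s(k)$ stays bounded as $s\downarrow-r_i$. On the other hand,
\[
(\lambda(s)-\pi_i)\,c_s(i)=\sum_{z>i}P(i,z)c_s(z)\ge\sum_{z>i}P(i,z)z^{-r_i}>0 .
\]
Thus $c_s(i)\to\infty$, which contradicts $F_\nu=0$.

Now let $\pi_i=0$, so that $r_i=\infty$. Given $Z_0=k$, the ratio $Z_n/k$ is the average of the first $k$ terms of an exchangeable sequence. By Jensen's inequality, $k^{-s}P^ne_s(k)$ is nonincreasing in $k$ when $s<0$. Therefore $c_s(k)\le(k/i)^sc_s(i)$ for $k>i$, and $F_\nu(s)=0$ gives $|\nu(i)|\le\sum_{k>i}|\nu(k)|(k/i)^s$. Letting $s\to-\infty$ yields $\nu(i)=0$, a contradiction.
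\end{proof}

\section{Proofs of Main Results}\label{sec-proofs}

Theorem \ref{thm-main} is deduced from Theorems \ref{thm-upper} and \ref{thm-lower}, so we prove it last.

\subsection{Proof of Theorem \ref{thm-upper}(a)}

\begin{lemma}\label{lem-F}
Suppose $\E Z_0^{d+1}+\E\xi^{2d}<\infty$ and $\liminf\tau^{-1}\log J>0$. For each $x\in(0,d]$ and all large $\tau$, we have $\E|\hat F(x)-F(x)|\le e^{-\tau^{1/5}}$.
\end{lemma}

\begin{proof}
The inverse of $w$ is $s(w)=-4d\log(1-w)/\log\tau$. It maps the disc $|w|\le1-\frac12\tau^{-1/4}$ to within $O(1/\log\tau)$ of $[0,d]$. By Lemma \ref{lem-eig}, for large $\tau$ the function $F(s(w))$ is analytic on this disc and bounded by a constant independent of $\tau$. Also $L/\tau\le w(x)\le1-\tau^{-1/4}$ for large $\tau$. Suppose first that we interpolate the exact values $F(s_l)$. Hermite's contour formula for the remainder, on the boundary of the disc, bounds the error at $x$ by
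\[
C\tau^{1/4}\left(\frac{1-\tau^{-1/4}}{1-\frac12\tau^{-1/4}-\tau^{-1/2}}\right)^{L}=\exp\big\{-(\tfrac12+o(1))\tau^{1/4}\big\}.
\]
The absolute values of the Lagrange weights at $w(x)$ sum to at most $L\tau^L=e^{o(\tau)}$. It therefore suffices to show that $\E|\tilde F(s)-F(s)|\le e^{-c\tau}$ uniformly for $0\le s\le s_L$.

Since $s_L\to0$, Jensen's inequality gives $\E Z_\tau^{2s}\le(m_A\lambda(1)^\tau)^{2s}=e^{o(\tau)}$ and $\E Y_1^{2s}\le\lambda(1)$. Write $\tilde F=\tilde\phi/\tilde\lambda^\tau$, where $\tilde\phi$ and $\tilde\lambda$ are the two averages in its definition. By Lemma \ref{lem-basic}(a) and (b),
\[
\E|\tilde\phi(s)-\E Z_\tau^s|\le J^{-1/2}e^{o(\tau)}\le e^{-c\tau},\qquad
\E|\tilde\lambda(s)-\lambda(s)|\le CJ^{-1/2}+C\,\E Z_\tau^{-1/2}\le e^{-c\tau}.
\]
Both $\tilde\lambda(s)$ and $\lambda(s)$ are at least one, so
\[
|\tilde F(s)-\lambda(s)^{-\tau}\E Z_\tau^s|\le|\tilde\phi(s)-\E Z_\tau^s|+\tau\,|\tilde\lambda(s)-\lambda(s)|\,\E Z_\tau^s .
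\]
Finally, $|\lambda(s)^{-\tau}\E Z_\tau^s-F(s)|\le C\theta^\tau$ by Lemma \ref{lem-eig}.
\end{proof}

\begin{lemma}\label{lem-B}
If $\E\xi^{2d}<\infty$ and $JH_{\tau,d}\to\infty$, then $\hat B-B=O_p((JH_{\tau,d})^{-1/2})$.
\end{lemma}

\begin{proof}
Fix $r\le d$, and put $n=r-1$ and $H=\E Z_\tau^{-2n}\ge H_{\tau,d}$. Let $\Gamma$ be the Gram matrix of the $r$th regression. Given generation $\tau$, the responses $Y_j^r$ are independent, have the means prescribed by \eqref{B}, and have variances at most $\E\xi^{2r}$. When $\Gamma$ is invertible, the least squares estimator is thus conditionally unbiased, with covariance at most $\E[\xi^{2r}]\,\Gamma^{-1}$. It suffices to prove that, with probability tending to one,
\begin{equation}\label{gram}
\sum_{j=1}^JZ_{\tau,j}^{-2n}\phi(Z_{\tau,j})^2\ge cJH
\end{equation}
for all real polynomials $\phi$ of degree at most $n$ whose coefficient vector has Euclidean norm one. This is trivial for $n=0$, so let $n\ge1$.

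Call a set \emph{$\delta$-thin} if it is a union of at most $n$ intervals of the form $[xe^{-\delta},xe^{\delta}]$. We claim that there are $\delta,c,C>0$ such that
\begin{equation}\label{thin}
\Prob(Z_n\notin A,\ Z_n\le Ck\mid Z_0=k)\ge c\qquad\text{for all $k$ and all $\delta$-thin $A$.}
\end{equation}
By \ref{A2}, $\xi$ has two distinct atoms $x_1,x_2$. For each fixed $k$, the ratio $Z_n/k$ then has the $n+1$ atoms $x_1^lx_2^{n-l}$. As $k\to\infty$, it converges in law to a product of $n$ independent copies of $m$, which has at least $n+1$ support points. For each of these laws, choose $n+1$ bounded open intervals of positive mass in $(1/2,\infty)$ with disjoint closures. The intervals chosen for the limit law have masses bounded below for all large $k$, so only finitely many choices are needed. For small $\delta$, the $\delta$-thin set $A/k$ misses one of the $n+1$ intervals. This proves \eqref{thin}.

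By the Markov property at time $\tau-n$, every $\delta$-thin set $A$ satisfies
\[
\E[Z_\tau^{-2n};\,Z_\tau\notin A]\ge c\,\E Z_{\tau-n}^{-2n}\ge cH .
\]
Let $W$ be the random measure that puts mass $(JH)^{-1}Z_{\tau,j}^{-2n}$ at $Z_{\tau,j}$ for each $j$. Its mean $\E W$ is a probability measure. The $W$-mass of any fixed set has variance at most $(JH)^{-1}\to0$, because $Z_\tau^{-4n}\le Z_\tau^{-2n}$. Apply Chebyshev's inequality to the open and closed half-lines ending at finitely many quantiles of $\E W$, as in the proof of the Glivenko--Cantelli theorem. It follows that $W-\E W\to0$ in probability, uniformly over intervals. Hence, with probability tending to one, $W(A^c)\ge c/2$ for all $\delta$-thin $A$.

Finally, factor $\phi(z)=a\prod_i(z-z_i)$. The normalization implies $|a|\prod_i\max(1,|z_i|)\ge2^{-n}$. If $z\ge1$ lies outside $[|z_i|e^{-\delta},|z_i|e^\delta]$, then $|z-z_i|\ge(1-e^{-\delta})\max(1,|z_i|)$. Thus $|\phi|\ge c$ on $[1,\infty)$ outside a $\delta$-thin set, and \eqref{gram} follows.
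\end{proof}

The map $V$ is smooth near $B$, because the diagonal entries of $B$ are distinct. Theorem \ref{thm-upper}(a) now follows from \eqref{MVF} and Lemmas \ref{lem-F} and \ref{lem-B}. \qed

\subsection{Proofs of Theorems \ref{thm-upper}(b) and \ref{thm-family}}

Both results reduce to estimating the kernel $P$. The approximate minimizers below can be taken from countable dense families of finitely supported laws, which makes them measurable.

\begin{lemma}\label{lem-plug}
Suppose $\E Z_0^2+\E\xi^2<\infty$ and $\liminf\tau^{-1}\log J>0$. Let $\hat Q$ be a data-dependent probability measure on $\mathfrak B$, with kernel $\hat P$. Suppose that $\hat P(k,z)\xrightarrow{p}P(k,z)$ for all $k,z$, and that $\Prob(\|\hat Q\|_2\le M)\to1$ for some $M$. Then a consistent estimator of $\mu$ in total variation can be computed from $\hat Q$ and $\hat F$.
\end{lemma}

\begin{proof}
Use $\hat F$ with $d=1$. Let $\hat\lambda$ and $\hat c_s$ be the functions $\lambda$ and $c_s$ for $\hat Q$. For $0<s\le1/2$, concavity makes $\hat\lambda(s)^{-n}\hat P^ne_s$ nonincreasing in $n$. Thus $\hat c_s$ is always defined, and $0\le\hat c_s(k)\le k^{1/2}$. Let $\hat\mu$ minimize, to within $1/\tau$, the criterion
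\[
\sum_{l\ge2}2^{-l}\min\Big\{1,\ \Big|\hat F(1/l)-\sum_k\mu'(k)\hat c_{1/l}(k)\Big|\Big\}
\]
over all $\mu'\in\mathfrak B$ with mean at most $\hat F(1)+1$.

By passing to subsequences, we may assume that almost surely $\hat P\to P$ entrywise, $\hat F(1/l)\to F(1/l)$ for all $l\ge1$, and eventually $\|\hat Q\|_2\le M$. Enlarge $M$ so that $\|Q\|_2\le M$. For $0<s\le1/2$, Lemma \ref{lem-basic}(a) gives
\[
|\lambda(s)-k^{-s}Pe_s(k)|\le\sqrt{M/k},\qquad
|c_s(k)-\lambda(s)^{-n}P^ne_s(k)|\le\sqrt M\sum_{l>n}\lambda(s)^{-l},
\]
and the same bounds hold for $\hat Q$. For fixed $n$ and $k$, the laws $\hat P^n(k,\cdot)$ converge in total variation and have bounded means. Hence $\hat P^ne_s(k)\to P^ne_s(k)$. The first bound now gives $\hat\lambda(s)\to\lambda(s)>1$, and the second gives $\hat c_s(k)\to c_s(k)$.

The true $\mu$ is eventually feasible, and its criterion tends to zero. So does the criterion of $\hat\mu$. The laws $\hat\mu$ have bounded means, so they are tight and integrate $k^{1/2}$ uniformly. Every limit point $\mu'$ therefore has finite mean and satisfies $F_{\mu'}(1/l)=F_\mu(1/l)$ for all $l\ge2$. By Lemma \ref{lem-unique}, $\mu'=\mu$.
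\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}(b)]
The hypothesis implies $\pi_\iota>0$, $\liminf\tau^{-1}\log J>0$ and $JH_{\tau,2}\to\infty$. By Lemma \ref{lem-B}, $\hat B_{21}+\hat B_{22}\xrightarrow{p}\E\xi^2$. Let $N_k$ be the number of replicates with $Z_{\tau,j}=k$, and let $\tilde P(k,\cdot)$ be the empirical law of $Z_{\tau+1,j}$ among them. Let $\hat Q$ minimize, to within $1$, the criterion
\[
\sum_{k:\,N_k>0}2^{-k}N_k\sum_z\big(\tilde P(k,z)-P_{Q'}(k,z)\big)^2
\]
over all $Q'$ with $\|Q'\|_2\le\hat B_{21}+\hat B_{22}+1$, where $P_{Q'}$ is the kernel of $Q'$. At $Q'=Q$ the criterion has expectation at most one, so at $\hat Q$ it is $O_p(1)$. Thus $\hat P(k,z)\xrightarrow{p}P(k,z)$ whenever $N_k\xrightarrow{p}\infty$.

By \ref{A1} and $\pi_\iota>0$, there is an integer $a\ge1$ such that $p(1)p(1+a)>0$ with positive probability. Then $P(k,k+a)>0$ for all $k$. Hence $\Prob(Z_\tau=\iota+la)\ge c_l\pi_\iota^\tau$ for $\tau\ge l$, and $N_{\iota+la}\xrightarrow{p}\infty$ for every $l\ge0$.

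The set $\{Q':\|Q'\|_2\le\E\xi^2+2\}$ is weakly compact, and each $P_{Q'}(k,z)$ is continuous in $Q'$. It remains to show that the rows $\iota+la$ determine the whole kernel. Fix $x\in(0,1)$ and let $X=\sum_zp(z)x^z\in(0,1)$. Then $\sum_zP(k,z)x^z=\E X^k$. By the Weierstrass approximation theorem, the numbers $\E X^{\iota+la}$, $l\ge0$, determine the law of $X$. They therefore determine $\E X^k$ for all $k$. So $\hat P\to P$ entrywise in probability, and Lemma \ref{lem-plug} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-family}]
Let $u_j$ be the point of $\mathcal I$ nearest to $Y_j$, and let $\hat Q$ be the empirical law of $p^{(u_1)},\dots,p^{(u_J)}$. Let $m_{\tau,j}$ be the offspring mean in generation $\tau$ of replicate $j$. These means are i.i.d.\ copies of $m$, and $\E(u_j-m_{\tau,j})^2\le\gamma^{2*}\E Z_\tau^{-1}\to0$. Hence $\hat Q\to Q$ weakly in probability, and $\|\hat Q\|_2\le CJ^{-1}\sum_ju_j^2\xrightarrow{p}C\lambda(2)$. Lemma \ref{lem-plug}, which does not use \ref{A2}, completes the proof.
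\end{proof}

\subsection{Proof of Theorem \ref{thm-lower}}

Increasing $q$ makes the neighborhood smaller, so we may take $q\ge8d$ to be an integer.

Identify distributions on $\mathbb N$ with their generating functions. Then $p\circ p'$ is the law of the number of grandchildren when two successive generations reproduce according to $p$ and $p'$. By Minkowski's inequality, $\|p\circ p'\|_q\le\|p\|_q\|p'\|_q$. For signed measures $\beta,\beta'$ on $\mathfrak B$, let $\beta\beta'$ be the image of $\beta\otimes\beta'$ under composition. With this product, the measures with $\|\beta\|_q<\infty$ form a Banach algebra, and $|\beta\beta'|\le|\beta|\,|\beta'|$. Write $[p]$ for the point mass at $p$. The unit $I$ is the point mass at the one-child distribution.

Each $\beta$ defines a matrix $\beta(k,z)=\int p^{*k}(z)\,\beta(dp)$, which vanishes for $z<k$. Products of measures correspond to products of matrices. We write $\nu\beta$ for the action of this matrix on a measure $\nu$ on $\mathbb N$, so that $\mu[p]=\mu\circ p$.

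For a signed measure $\nu$ and a nonnegative measure $\omega$ on $\mathbb N$, let
\[
\chi(\nu\mid\omega)=\sum_z\nu(z)^2/\omega(z),\qquad 0/0=0 .
\]
This quantity decreases when $\omega$ increases. By the Cauchy--Schwarz inequality, it does not increase when a Markov kernel is applied to both arguments, and
\begin{equation}\label{subadd}
\chi\Big(\sum_la_l\nu_l\ \Big|\ \sum_l|a_l|\,\omega_l\Big)\le\sum_l|a_l|\,\chi(\nu_l\mid\omega_l).
\end{equation}

Let $a=q+1$ and $b=8d$. Let $K$ be the law of the random geometric distribution $p(z)=u(1-u)^{z-1}$, where $u\sim\text{Beta}(a,b)$. Since $a>q$, we have $\|K\|_q<\infty$. Call $t^+,t^-\in\mathfrak B$ a \emph{matched pair} if their first $d$ moments agree. The first lemma says that one generation with environment law $K$ hides the difference between the members of a matched pair.

\begin{lemma}\label{lem-smooth}
Let $t^\pm$ be a matched pair and put $\omega_k^\pm=([t^\pm]K)(k,\cdot)$. Then, for all $k\ge1$,
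\[
\chi(\omega_k^+-\omega_k^-\mid\omega_k^++\omega_k^-)\le Ck^{-2d}\big(\|t^+\|_{8d}+\|t^-\|_{8d}\big),
\]
where $C$ depends only on $d$ and $q$.
\end{lemma}

The second lemma says that such pairs produce every change of the ancestor distribution that preserves its first $d$ moments. Both lemmas are proved in Appendix \ref{app}.

\begin{lemma}\label{lem-rep}
There are matched pairs $t_l^\pm$ and weights $\varepsilon_l\ge0$ such that
\[
\sum_l\varepsilon_l\big(\|t_l^+\|_q+\|t_l^-\|_q\big)<\infty\qquad\text{and}\qquad
\mu_1-\mu_0=\sum_l\varepsilon_l\,\mu_0\big([t_l^+]-[t_l^-]\big)K .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Define
\[
D=\sum_l\varepsilon_l\big([t_l^+]-[t_l^-]\big)K,\qquad G=\sum_l\varepsilon_l\big([t_l^+]+[t_l^-]\big)K .
\]
Then $\|G\|_q<\infty$, $|D|\le G$ and $\mu_0D=\mu_1-\mu_0$. By \eqref{subadd} and Lemma \ref{lem-smooth},
\begin{equation}\label{DG}
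\chi\big(D(k,\cdot)\mid G(k,\cdot)\big)\le Ck^{-2d}.
\end{equation}

\emph{Step 1: the environment laws.} For $\eta>0$ with $\eta\|G\|_q<1$, let
\[
R=(1-\eta\|G\|_0)\sum_{n\ge0}\eta^nG^n,\qquad Q_0=RQR .
\]
These are probability measures, and $\|Q_0-Q\|_q\to0$ as $\eta\to0$. Fix such an $\eta<1$ with $\|Q_0-Q\|_q<\epsilon/2$. Since $GR=RG\le R/\eta$, we have
\begin{equation}\label{dom}
GQ_0\le Q_0/\eta,\qquad Q_0G\le Q_0/\eta .
\end{equation}
For $0\le h\le\eta/8$, put
\[
\Psi=I+hD,\qquad Q_h=\Psi^{-1}Q_0\Psi,\qquad U=\sum_{n\ge0}h^nG^n .
\]
The Neumann series gives $|\Psi^{-1}|\le U$. Also $\|U\|_0\le8/7$, and $UQ_0\le\frac87Q_0$ by \eqref{dom}. Hence
\begin{equation}\label{comm}
Q_h-Q_0=h\Psi^{-1}(Q_0D-DQ_0),\qquad U(Q_0G+GQ_0)\le\frac3\eta Q_0 .
\end{equation}
It follows that $|Q_h-Q_0|\le(3h/\eta)Q_0\le Q_0/2$. In particular, $Q_h$ is nonnegative.

The mean of a composition is the product of the means, and the image of $D$ under the map $p\mapsto m$ is zero. So $Q_h$ and $Q_0$ have the same image under this map, and $Q_h$ is a probability measure. Under either law, $m$ is distributed as a product of three independent factors, each at least one, with the middle factor distributed as $m$ under $Q$. Thus \ref{A1} and \ref{A2} hold. For small enough $h_0\le\eta/8$, we get $Q_h\in\mathcal U(Q,q,\epsilon)$ for all $h\le h_0$.

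\emph{Step 2: the first observed generation.} Let $\omega=\mu_0Q_0^\tau$ be the law of $Z_\tau$ under $(\mu_0,Q_0)$. Since $\mu_h=\mu_0\Psi$, the law of $Z_\tau$ under $(\mu_h,Q_h)$ is
\[
\mu_0\Psi\,(\Psi^{-1}Q_0\Psi)^\tau=\omega\Psi=\omega+h\,\omega D .
\]
By \eqref{dom}, $\omega G\le\omega/\eta$. Therefore $|h\,\omega D|\le\omega/2$, and \eqref{subadd} and \eqref{DG} give
\begin{equation}\label{marg}
\chi(h\,\omega D\mid\omega)\le\frac{h^2}\eta\,\chi(\omega D\mid\omega G)\le Ch^2\,\E_0Z_\tau^{-2d}.
\end{equation}

\emph{Step 3: the observed transitions.} Since $Q_0(y,z)=0$ for $z<y$, \eqref{subadd} and \eqref{DG} give
\[
\chi\big((Q_0D)(y,\cdot)\mid(Q_0G)(y,\cdot)\big)\le Cy^{-2d}.
\]
Applying the Markov kernel $Q_0$ to both arguments in \eqref{DG} gives
\[
\chi\big((DQ_0)(y,\cdot)\mid(GQ_0)(y,\cdot)\big)\le Cy^{-2d}.
\]
Combine these bounds by \eqref{subadd}, with the weights $\pm\Psi^{-1}(k,y)$ for $y\ge k$. The weights are bounded in absolute value by $U(k,y)$, and $\sum_yU(k,y)\le8/7$. By \eqref{comm},
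\begin{equation}\label{trans}
\chi\big((Q_h-Q_0)(k,\cdot)\mid Q_0(k,\cdot)\big)\le Ch^2k^{-2d}.
\end{equation}

\emph{Step 4: the divergence.} For $x\ge-1/2$ we have $-\log(1+x)\le-x+x^2$. So if $\omega'$ and $\omega'+\nu$ are probability distributions with $|\nu|\le\omega'/2$, then $\KL(\omega'\,\|\,\omega'+\nu)\le\chi(\nu\mid\omega')$. This applies in both \eqref{marg} and \eqref{trans}. By the chain rule, the divergence for one replicate observed in generations $\tau,\dots,N$ is at most
\[
Ch^2\sum_{n=\tau}^N\E_0Z_n^{-2d}\le Ch^2\,\E_0Z_\tau^{-2d},
\]
where the last step uses Lemma \ref{lem-basic}(b). The divergence for the infinite path is the limit as $N\to\infty$. Adding over the $J$ independent replicates proves \eqref{KL}.
\end{proof}

To verify Remark \ref{rem-gamma}, take $d=1$ and let $\mu_0$ and $\mu_1$ have different variances. Then $De_1=0$ and $De_2=\kappa e_1$ for a constant $\kappa$, which is nonzero because $\mu_0D=\mu_1-\mu_0$. With $\lambda$ and $\gamma^{2*}$ computed under $Q_0$,
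\[
Q_he_2=\lambda(2)e_2+\big\{\gamma^{2*}-h\kappa(\lambda(2)-\lambda(1))\big\}e_1 .
\]
So $\gamma^{2*}$ varies with $h$. For $\alpha<\alpha_2$ and small $\epsilon$, the right side of \eqref{KL} tends to zero by \eqref{harm}, and no estimator of $\gamma^{2*}$ is consistent for all $h$.

\subsection{Proof of Theorem \ref{thm-main}}

The quantities $\lambda(-r)$ and $\pi_\iota$ are integrals of bounded functions. Hence any one strict inequality between $\alpha$ and a threshold persists on $\mathcal U(Q,q,\epsilon)$ when $\epsilon$ is small. Part (i) follows from \eqref{harm} and Theorem \ref{thm-upper}(a), with $q=2d$. Part (iii) follows from Theorem \ref{thm-upper}(b), with $q=4$.

For (ii), let $\hat T_\tau$ be consistent on $\mathcal A_\iota\times\mathcal U(Q,q,\epsilon)$. Decrease $\epsilon$ so that $\alpha<\alpha_{d+1}$ throughout the neighborhood. Let $\mu_0,\mu_1\in\mathcal A_\iota$ have the same first $d$ moments. By Theorem \ref{thm-lower} and \eqref{harm}, $\KL(\mathbb P_0\,\|\,\mathbb P_h)\to0$ for every $h\le h_0$. By Pinsker's inequality, $\hat T_\tau$ has the same limit in probability under both models. Thus $T(\mu_h)=T(\mu_0)$ for $h\le h_0$.

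Every $\mu_v$, $0\le v\le1$, belongs to $\mathcal A_\iota$ and has the same first $d$ moments. Applying the preceding argument to the pairs $(\mu_v,\mu_0)$ and $(\mu_v,\mu_1)$ shows that $v\mapsto T(\mu_v)$ is locally constant on $[0,1]$. Hence $T(\mu_0)=T(\mu_1)$. \qed

\section{Discussion}\label{sec-dis}

Formula \eqref{MVF} separates ancestral inference into two tasks. The normalized moments $F$ can be recovered at every positive replication rate, but they mix the variability of the ancestors with that of reproduction in the early generations. Separating the two requires seeing the randomness of individual reproduction against the background of the environment. In a population of size $k$, the $d$th offspring cumulant has a relative effect of order $k^{-(d-1)}$. The square of this effect, summed over replicates, is the quantity in \eqref{criterion}.

Some limits of the results should be noted. The lower bound is local: it uses environment laws arbitrarily close to $Q$, with any prescribed finite number of moments, but with unbounded offspring numbers. Theorem \ref{thm-family} shows that some freedom in the offspring distribution is needed. We do not know the thresholds when only an upper bound of three or more on the number of children is given. We have not treated extinction or measurement error, and we have not determined the optimal rate of convergence far above a threshold.

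\appendix

\section{Supplementary Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem-smooth}}

Constants in this proof depend only on $d$ and $q$. Let $w_r=\max_\pm\|t^\pm\|_r$ and $w=w_{8d}$, which we may assume finite. Then $1\le w_r\le w^{1/2}$ for $r\le4d$. Let $S^\pm$ be a sum of $k$ independent variables with law $t^\pm$. Put $n=\E S^\pm\ge k$, which need not be an integer, and set
\[
X^\pm=S^\pm/n-1,\qquad \delta=k^{-1/4}.
\]
We have
\begin{equation}\label{mom}
\E|X^\pm|^r\le Ck^{-r/2}w_r\quad(2\le r\le8d),\qquad
|\E(X^+)^r-\E(X^-)^r|\le Ck^{-d}w_r\quad(0\le r<2d).
\end{equation}
The first bound is the Marcinkiewicz--Zygmund inequality. For the second, expand $\E(S^\pm-n)^r$ over the partitions of $\{1,\dots,r\}$ without singletons. A partition with $i$ blocks contributes $k^i$ times a product of cumulants of $t^\pm$, and this product is at most $Cw_r$ in absolute value. The two contributions agree unless some block has at least $d+1$ elements, in which case $i\le r-d$. Dividing by $n^r\ge k^r$ gives the bound.

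By \eqref{mom} and Markov's inequality,
\begin{equation}\label{trunc}
\Prob(|X^\pm|>\delta)\le Ck^{-2d}w,\qquad
\E\big[|X^\pm|^r;\,|X^\pm|>\delta\big]\le\delta^{-4d}\,\E|X^\pm|^{4d}\le Ck^{-d}w^{1/2}
\end{equation}
for $0\le r<2d$. The quantity to be bounded is at most $2$. We may therefore assume that $k\ge16$ and $\Prob(|X^\pm|>\delta)\le1/2$. In particular, $\delta\le1/2$ and $n\delta\ge1$.

Write $(x)_i=x(x+1)\cdots(x+i-1)$. Integrating the negative binomial probabilities against the Beta density gives
\begin{equation}\label{Kform}
K(y,z)=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}\,\frac{(y)_a\,(z-y+1)_{b-1}}{(z)_{a+b}},\qquad z\ge y .
\end{equation}
We use this formula for real $y$ as well. Note that $\omega_k^\pm(z)=\E K(S^\pm,z)$. Define the truncated measures
\[
\nu^\pm(z)=\E\big[K(S^\pm,z);\,|X^\pm|\le\delta\big]\,\mathbf 1\{z\ge n(1+2\delta)\}.
\]
If $|X^\pm|\le\delta$, there are at most $4n\delta$ integers $z$ with $S^\pm\le z<n(1+2\delta)$. For each of them, $K(S^\pm,z)\le C(n\delta)^{b-1}n^{-b}$. Since $\delta^b=k^{-2d}$, this and \eqref{trunc} show that the nonnegative measures $\omega_k^\pm-\nu^\pm$ have mass at most $Ck^{-2d}w$. By \eqref{subadd}, it remains to bound $\chi(\nu^+-\nu^-\mid\nu^++\nu^-)$.

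Let $z\ge n(1+2\delta)$ and $|x|\le\delta$, and put $v(z)=z/(z-n)$. By \eqref{Kform},
\[
\frac{K(n(1+x),z)}{K(n,z)}=\prod_{i=0}^{a-1}\Big(1+\frac{nx}{n+i}\Big)\prod_{i=1}^{b-1}\Big(1-\frac{nx}{z-n+i}\Big).
\]
Every factor has the form $1+\theta x$ with $|\theta|\le v(z)$ and $|\theta x|\le1/2$. So the product is at least $2^{-(a+b)}$. It also equals
\[
\sum_{r<2d}g_r(z)x^r+O\big(v(z)^{2d}x^{2d}\big),\qquad\text{where }|g_r(z)|\le Cv(z)^{2d}.
\]
Substituting $x=X^\pm$ and using \eqref{mom} and \eqref{trunc}, we get
\[
\nu^+(z)\ge cK(n,z),\qquad|\nu^+(z)-\nu^-(z)|\le Ck^{-d}w^{1/2}v(z)^{2d}K(n,z).
\]
Finally, $K(n,z)\le Cn^a(z-n)^{b-1}z^{-a-b}$ in this range, and $b-1\ge4d$. Therefore
\[
\chi(\nu^+-\nu^-\mid\nu^++\nu^-)\le Ck^{-2d}w\sum_{z\ge n(1+2\delta)}v(z)^{4d}K(n,z)\le Ck^{-2d}w\sum_{z>n}\frac{n^a}{z^{a+1}}\le Ck^{-2d}w .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem-rep}}

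Let $\mathcal N$ be the space of signed measures $\nu$ on $\{k\ge\iota\}$ with $\|\nu\|_q<\infty$ and $\sum_kk^r\nu(k)=0$ for $0\le r\le d$.

\emph{Step 1: inverting $K$.} Let $\mathcal Lf(k)=k(f(k+1)-f(k))$ be the generator of the Yule process. Its transition matrix at time $-\log u$ is the matrix of the geometric offspring distribution with parameter $u$. For $u\sim\text{Beta}(a,b)$, we have $\E u^s=\prod_{i=0}^{b-1}(a+i)/(a+i+s)$. So $-\log u$ is a sum of independent exponential variables with rates $a,\dots,a+b-1$. As matrices, therefore,
\[
\prod_{i=0}^{b-1}\Big(I-\frac{\mathcal L}{a+i}\Big)K=I .
\]
All these matrices are triangular, so the identity can be checked on finite corners. Put
\[
\nu_*=(\mu_1-\mu_0)\prod_{i=0}^{b-1}\Big(I-\frac{\mathcal L}{a+i}\Big),
\]
so that $\nu_*K=\mu_1-\mu_0$. The measure $\nu_*$ is supported on $\{k\ge\iota\}$ and has all moments finite. Since $\mathcal L$ preserves the polynomials of degree at most $d$, we have $\nu_*\in\mathcal N$.

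Let $g$ be the generating function of $\mu_0$. It now suffices to write every $\nu\in\mathcal N$ as
\begin{equation}\label{rep}
\nu=\sum_l\varepsilon_l\,(g\circ t_l^+-g\circ t_l^-),
\end{equation}
with matched pairs and weights as in the lemma.

\emph{Step 2: the linearized equation.} Let $\mathcal W$ be the space of power series $f=\sum_{k\ge0}f_kx^k$ with $\|f\|_q=\sum_k\max(1,k)^q|f_k|<\infty$. We have
\begin{equation}\label{tame}
\|f\tilde f\|_q\le2^q\big(\|f\|_q\|\tilde f\|_0+\|f\|_0\|\tilde f\|_q\big).
\end{equation}
With complex coefficients and an equivalent norm, $\mathcal W$ is a commutative unital Banach algebra. Polynomials are dense and $\|x^k\|_q^{1/k}\to1$, so its characters are the evaluations at points of the closed unit disc. By Gelfand's theory, any family in $\mathcal W$ without a common zero in that disc generates the unit ideal.

For $0<v<1$, let $t_v(x)=vx+(1-v)x^2$ and $\phi_v(x)=x^{1-\iota}g'(t_v(x))$. These functions belong to $\mathcal W$, and they have no common zero. Indeed, $\phi_v(0)=\iota\mu_0(\iota)v^{\iota-1}>0$ and $\phi_v(1)=g'(1)>0$. For any other $x$ in the closed disc, the points $t_v(x)$ fill a nondegenerate segment in the open disc, and $g'$ cannot vanish on all of it. Hence there are finitely many members $t_1,\dots,t_N$ of the family $\{t_v\}$, and $f_1,\dots,f_N\in\mathcal W$, such that
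\[
\sum_{i=1}^Nf_i(x)\,g'(t_i(x))=x^{\iota-1}.
\]
Taking real parts of the coefficients, we may assume that the $f_i$ are real.

Given $\nu\in\mathcal N$, regarded as a power series, put $\psi_i=f_i\,x^{1-\iota}\nu$. Then $\nu=\sum_i(g'\circ t_i)\,\psi_i$ and $\|\psi_i\|_q\le C\|\nu\|_q$. Each $\psi_i$ has no constant term. By Leibniz's rule, its derivatives of orders $0,\dots,d$ vanish at $x=1$. The Jordan decomposition of its coefficients therefore has the form
\[
\psi_i=\theta_i(y_i^+-y_i^-),\qquad\theta_i\big(\|y_i^+\|_q+\|y_i^-\|_q\big)=\|\psi_i\|_q,
\]
where $\theta_i\ge0$ and $y_i^\pm$ is a matched pair.

\emph{Step 3: iteration.} For $0<u<1$, the distributions $t_i^\pm=(1-u)t_i+uy_i^\pm$ form a matched pair. Since $\|\mu_0\|_{q+2}<\infty$, every $t\in\mathfrak B$ satisfies $\|g''\circ t\|_0\le C$ and $\|g''\circ t\|_q\le C\|t\|_q$. Taylor's formula in $u$ with integral remainder, together with \eqref{tame}, gives
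\[
\big\|g\circ t_i^\pm-g\circ t_i-u\,(g'\circ t_i)(y_i^\pm-t_i)\big\|_q\le Cu^2\|y_i^\pm\|_q .
\]
Consequently the residual
\[
\tilde\nu=\nu-\sum_{i=1}^N\frac{\theta_i}u\,(g\circ t_i^+-g\circ t_i^-)
\]
satisfies $\|\tilde\nu\|_q\le Cu\|\nu\|_q$, with $C$ independent of $\nu$ and $u$. It belongs to $\mathcal N$, because $g\circ t_i^+$ and $g\circ t_i^-$ are supported on $\{k\ge\iota\}$ and have the same first $d$ moments. Moreover,
\[
\sum_{i=1}^N\frac{\theta_i}u\big(\|t_i^+\|_q+\|t_i^-\|_q\big)\le\frac Cu\,\|\nu\|_q .
\]
Fix $u$ so small that $\|\tilde\nu\|_q\le\|\nu\|_q/2$ for every $\nu\in\mathcal N$. Apply the construction to $\tilde\nu$, then to its residual, and so on. The residuals tend to zero geometrically, and the weighted norms of the pairs used are summable. This proves \eqref{rep}. \qed

\end{document}
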